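\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\title{Spectra That Survive Sampling:\\ The Best Possible Relative Deviation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when every nonzero eigenvalue of an empirical covariance matrix, formed from $n$ samples in dimension $d$, can have a small \emph{relative} error. Suppose $d/n\to\gamma>0$. We show that there is a universal constant $\gamma_*\in[3,3.2]$ such that no population spectrum has vanishing error if $\gamma<\gamma_*$, while some spectra do if $\gamma>\gamma_*$. We characterize these spectra, which obey an inverse-square law. For Gaussian data we find the order of the smallest achievable error for all $n$ and $d$ away from the threshold. Above the threshold it is $\sqrt{\log(n)/n}$, simultaneously for all $n$ eigenvalues and with no rescaling or bias correction.
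\end{abstract}

\section{Introduction}

Let $\hat\Sigma$ be the empirical covariance matrix of $n$ independent samples from $\mathcal N(0,\Sigma)$ in $\R^d$. Write $\lambda_1\geq\dots\geq\lambda_d>0$ and $\hat\lambda_1\geq\hat\lambda_2\geq\dots$ for the eigenvalues of $\Sigma$ and $\hat\Sigma$. \citet{BS24} study relative deviation bounds across the whole spectrum, that is, bounds on
\begin{align}\label{eq:err}
\Err(\Sigma):=\max_{i\leq\min(n,d)}\abs{\frac{\hat\lambda_i}{\lambda_i}-1}.
\end{align}
For $d\leq n$ they show that $\Err(\Sigma)\lesssim\sqrt{d/n}$ for every $\Sigma$. For $d\geq n$ their bounds take a different form. They concern $\frac nd\hat\lambda_i$, a rescaling forced by the example $\Sigma=I_d$, and place it roughly between $\lambda_{i+d-n}$ and $\lambda_i$. This raises the question of whether \emph{any} covariance matrix has a small error \eqref{eq:err} once $d$ is comparable to $n$ or larger. Our goal is therefore to determine
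\[
\epsilon_*(n,d):=\inf_{\Sigma\succ0}\E\left[\Err(\Sigma)\right].
\]
The answer is not monotone in the dimension. For a universal constant $\gamma_*\approx3.17$ and any fixed $\delta>0$,
\begin{align}\label{eq:main}
\epsilon_*(n,d)\asymp
\begin{cases}
\dfrac dn+\sqrt{\dfrac{\log(2d)}{n}} & \text{if } d\leq(\gamma_*-\delta)n,\\[3mm]
\sqrt{\dfrac{\log(2n)}{n}} & \text{if } d\geq(\gamma_*+\delta)n.
\end{cases}
\end{align}
Thus when $d=2n$, every spectrum suffers an error of constant order. When $d=4n$, there is a spectrum whose top $n$ eigenvalues are all estimated as accurately as the variances of $n$ independent coordinates.

Existing relative bounds that adapt to the spectrum \citep{GT11,JW18,RW20} give a vanishing error for $\hat\lambda_i$ only when $i=o(n)$. They control separately the downward push from larger eigenvalues and the upward push from smaller ones. When $i\asymp n$ neither push is small, and the second line of \eqref{eq:main} comes from making them cancel at every index. In this regime sample eigenvalues are usually regarded as inconsistent, and are corrected by inverting the Marchenko--Pastur equation \citep{EK08,LW15}. We identify the spectra for which no correction is needed.

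The closest work on the mechanism concerns the random recursion $X\mapsto A^{1/2}XA^{1/2}+B$. \citet{GBL21} study a matrix version. \citet{BKS25} study its fixed points in free probability, called free perpetuities, and prove existence, uniqueness and tail asymptotics in the critical case. The limiting spectra below are critical free perpetuities with a Marchenko--Pastur coefficient, and the exponent and constant in our inverse-square law are those of their Theorem 1.5. To our knowledge, the connection with relative errors, the threshold $\gamma_*$, the control of every individual eigenvalue and the rates in \eqref{eq:main} are new.

\subsection{Reduction to a Planar Recursion}

For $d\geq n$, call $\lambda_1,\dots,\lambda_n$ the \emph{head} of the spectrum and the remaining eigenvalues the \emph{tail}. Sampling the head alone shrinks its determinant, and the tail has to make up the loss. We will see that each tail balances asymptotically only one head. The threshold arises because that head must also lie above the tail.

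For a finite measure $\mu$ on $[0,\infty)$, let $h_\mu(s):=\int\frac{x}{x+s}\,d\mu(x)$ for $s>0$. A tail will be described by a finite measure $\sigma$ on $[0,1]$, and we write $b:=\int x\,d\sigma(x)$.

\begin{definition}\label{def:escape}
For $s>0$ and $p\in[0,1)$, let
\[
T(s,p):=\left(s',\,p-h_\sigma(s')\right),\qquad\text{where}\qquad s':=\frac{s}{1-p}.
\]
The point $(s,p)$ \emph{escapes} if its second coordinate never becomes negative under iteration of $T$. With the convention $\inf\emptyset=1$, let
\[
P_\sigma(s):=\inf\{p\in[0,1):(s,p)\text{ escapes}\},\qquad
L(\sigma):=\sup_{s>0}\,s\left(P_\sigma(s)+h_\sigma(s)-1\right).
\]
Finally, with $\delta_1$ the unit mass at $1$, let $\gamma_*:=1+\inf\{\tau>0:L(\tau\delta_1)\geq1\}$.
\end{definition}

The function $P_\sigma$ will encode the balanced head, and $L(\sigma)$ will be its smallest eigenvalue. The map $T$ is monotone: increasing $s$ or $p$, or decreasing the function $h_\sigma$, can only increase both coordinates of $T(s,p)$. The following is proved in Appendix~\ref{ap:recursion}.

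\begin{lemma}\label{lem:recursion}
\begin{enumerate}
\item $P_\sigma(s)\leq\sqrt{2b/s}$ for all $s>0$.
\item If $\sigma$ has total mass less than $\gamma_*-1$, then $L(\sigma)<1$. If $\tau>\gamma_*-1$, then $L(\tau\delta_1)>1$.
\item $3\leq\gamma_*\leq3.2$.
\end{enumerate}
\end{lemma}

The finer value $\gamma_*\approx3.17$ is a numerical estimate, which we neither prove nor use.

\subsection{Setting and Preliminaries}

The rates in \eqref{eq:main} are for Gaussian data, but the threshold holds more generally.

\begin{assumption}\label{ass:model}
The entries of $Z\in\R^{n\times d}$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and a finite fourth moment. Moreover, $\Sigma=\diag(\lambda_1,\dots,\lambda_d)\succ0$, $X=Z\Sigma^{1/2}$ and $\hat\Sigma=\frac1nX^\top X$.
\end{assumption}

This assumption is in force throughout. For Gaussian data, taking $\Sigma$ diagonal loses no generality. We always take $\lambda_1\geq\dots\geq\lambda_{\min(n,d)}$, and call $\Sigma$ \emph{sorted} if its whole diagonal is non-increasing. The infimum defining $\epsilon_*$ is over sorted matrices. Our construction produces a matrix that is not known in advance to be sorted, and for such a matrix \eqref{eq:err} refers to the diagonal entries as listed.

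Asymptotic statements concern sequences with $n\to\infty$, possibly along a subsequence, and random quantities converge in probability.

\begin{assumption}\label{ass:seq}
We have $d\geq n$, the tail lies in $(0,1]$, and $\lambda_n$ is bounded away from $0$. The measures $\frac1n\sum_{j>n}\delta_{\lambda_j}$ converge weakly to a finite measure $\sigma$.
\end{assumption}

Any sorted sequence with $n\leq d=O(n)$ satisfies this after rescaling to $\lambda_n=1$ and passing to a subsequence. We write $\nu_n:=\frac1n\sum_{i\leq n}\delta_{\lambda_i}$ and $b_n:=\frac1n\sum_{j>n}\lambda_j$.

Let $g_1,\dots,g_d$ be the columns of $Z$, and let $W_k:=\frac1n(\langle g_i,g_j\rangle)_{i,j\leq k}$. We write $\lambda_i(A)$ for the $i$th largest eigenvalue of $A$, $\norm{\cdot}$ for the spectral norm, and $c,C$ for positive absolute constants that may change from line to line. The nonzero $\hat\lambda_i$ are eigenvalues of the Gram matrix $K:=\frac1n\sum_j\lambda_jg_jg_j^\top$, so each is non-decreasing in every $\lambda_j$. Ostrowski's theorem, the tool behind the bounds of \citet{BS24}, combined with Weyl's inequality gives for $i\leq k\leq\min(n,d)$
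\begin{align}\label{eq:ostrowski}
\lambda_i\cdot\lambda_k(W_k)\leq\hat\lambda_i\leq\lambda_i\norm{W_k}+\norm{W_d}\max_{j>k}\lambda_j,
\qquad
\hat\lambda_i\leq\norm{W_d}\max_{j\geq i}\lambda_j.
\end{align}

We also use the Marchenko--Pastur theorem \citep{MP67,SB95}. Suppose that $d\geq n$ and that $\frac1n\sum_{j\leq d}\delta_{\lambda_j}$ converges weakly to a finite measure $\mu$. Then $\frac1n\sum_{i\leq n}\delta_{\hat\lambda_i}$ converges weakly to a probability measure $\hat\nu$, whose Cauchy transform $G(z)=\int(z-x)^{-1}d\hat\nu(x)$ satisfies
\begin{align}\label{eq:mp}
z=\frac1{G(z)}+\int\frac{x\,d\mu(x)}{1-xG(z)},\qquad z\in\C\setminus[0,\infty).
\end{align}
At $z=-s$ this says that $p=h_{\hat\nu}(s)$ solves
\begin{align}\label{eq:mpreal}
p=h_\mu\left(\frac{s}{1-p}\right).
\end{align}
The solution in $[0,1)$ is unique, since the right side is non-increasing in $p$.

\section{Main Results}

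Our main tool describes the spectra whose error vanishes. Its proof is in Appendix~\ref{ap:char}.

\begin{proposition}\label{prop:char}
Under Assumption~\ref{ass:seq}, if $\Err(\Sigma)\to0$ then
\begin{align}\label{eq:cond}
h_{\nu_n}(s)\to P_\sigma(s)\ \text{ for all }s>0,\qquad\text{and}\qquad\lambda_n\to L(\sigma).
\end{align}
Conversely, if \eqref{eq:cond} holds and $L(\sigma)\geq1$, then $\Err(\Sigma)\to0$.
\end{proposition}

Condition \eqref{eq:cond} does not involve the law of the entries. Also, no upper bound on the head is assumed, so it could a priori be spread over arbitrarily many scales. The next lemma rules this out.

\begin{lemma}\label{lem:apriori}
Let $d\geq n$. Suppose that either $\Err(\Sigma)\to0$, or $\E[\log\hat\lambda_i]=\log\lambda_i$ for all $n$ and all $i\leq n$. Then for each $u\in(0,1]$ and all large $n$,
\[
\lambda_{\lceil un\rceil}\leq32\,b_n/u^2.
\]
\end{lemma}
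\begin{proof}
Let $s:=\lambda_{\lceil un\rceil}$ and $r:=1-u/4$, and let $e_k$ be the $k$th elementary symmetric polynomial. Each $k\times k$ minor of $Z$ has second moment $k!$, so the Cauchy--Binet formula gives
\[
\E\det(I+K/s)=\sum_{k=0}^n\frac{n!}{(n-k)!\,n^k}\frac{e_k(\lambda_1,\dots,\lambda_d)}{s^k}
\leq e\sqrt n\,e^{n(r-1-\log r)}\prod_{j\leq d}\left(1+\frac{r\lambda_j}{s}\right).
\]
Here we used $(nr)^{n-k}/(n-k)!\leq e^{nr}$ and $n!\leq e\sqrt n(n/e)^n$.

The left side is at least $e^{-o(n)}\prod_{i\leq n}(1+\lambda_i/s)$. Under the first hypothesis, this follows by restricting to an event of probability at least $1/2$ on which $\Err(\Sigma)=o(1)$. Under the second, it is Jensen's inequality for the convex function $x\mapsto\prod_i(1+e^{x_i}/s)$. Taking logarithms,
\[
\frac1n\sum_{i\leq n}\log\frac{s+\lambda_i}{s+r\lambda_i}\leq(r-1-\log r)+\frac{b_n}{s}+o(1).
\]
All terms on the left are non-negative, and the first $\lceil un\rceil$ are at least $\log\frac2{1+r}\geq u/8$. Since $r-1-\log r\leq u^2/16$, we get $b_n/s\geq u^2/16-o(1)$.
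\end{proof}

\begin{theorem}[Best Possible Relative Deviation]\label{thm:main}
For Gaussian data and every $\delta>0$, \eqref{eq:main} holds for all $n$ and $d$, with implied constants depending only on $\delta$.
\end{theorem}

The next three subsections prove this one regime at a time. They share the following lower bound, proved in Appendix~\ref{ap:lower}.

\begin{proposition}\label{prop:lower}
For Gaussian data, all $n,d$ and every sorted $\Sigma$,
\[
\E[\Err(\Sigma)]\geq c\sqrt{\log(2\min(n,d))/n}.
\]
\end{proposition}

\subsection{Low-Dimensional Case $(d\leq n)$}

Here the optimal order is attained by widely separated eigenvalues, whose limiting behavior is classical \citep{TS05}.

\begin{theorem}[Low-Dimensional, Gaussian]\label{thm:low}
If $d\leq n$, then $\epsilon_*(n,d)\asymp\frac dn+\sqrt{\log(2d)/n}$.
\end{theorem}
\begin{proof}
For every $\Sigma$ we have $\prod_i(\hat\lambda_i/\lambda_i)=\det W_d$. By Jensen's inequality and the AM--GM inequality,
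\[
\E\left[\min_i\hat\lambda_i/\lambda_i\right]\leq(\E\det W_d)^{1/d}=\prod_{j=0}^{d-1}\left(1-\frac jn\right)^{1/d}\leq1-\frac{d-1}{2n}.
\]
With Proposition~\ref{prop:lower}, this proves the lower bound.

For the upper bound, take $\lambda_j=t^j$ and let $t\to0$ with $Z$ fixed. By \eqref{eq:ostrowski}, $\hat\lambda_{j+1}/\hat\lambda_j\to0$, so $e_i(\hat\lambda_1,\dots,\hat\lambda_d)\sim\hat\lambda_1\cdots\hat\lambda_i$. Expanding in principal minors of $\hat\Sigma$, the same quantity is asymptotic to $\lambda_1\cdots\lambda_i\det W_i$. Hence $\hat\lambda_i/\lambda_i\to\det W_i/\det W_{i-1}$, which has the law of $\chi^2_{n-i+1}/n$. The ratios are dominated by $\norm{W_d}$, so we may pass to the limit in $\E[\Err(\Sigma)]$. Bernstein's inequality and a union bound show that the limit is at most $d/n+C\sqrt{\log(2d)/n}$.
\end{proof}

\subsection{High-Dimensional Case $(d>\gamma_*n)$}

To reach the optimal rate, we choose a head for which every sample eigenvalue is \emph{exactly} unbiased on the logarithmic scale. It is found by monotone iteration, as in nonlinear Perron--Frobenius theory \citep{GG04}.

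\begin{lemma}\label{lem:unbiased}
Let $Z$ be Gaussian, $d\geq2n$ and $\lambda_{n+1}=\dots=\lambda_d=1$. Let $B:=\frac1n\sum_{j>n}g_jg_j^\top$. There exist $\lambda_1\geq\dots\geq\lambda_n\geq\exp\E[\log\lambda_n(B)]$ such that $\E[\log\hat\lambda_i]=\log\lambda_i$ for all $i\leq n$.
\end{lemma}
\begin{proof}
For $x\in\R^n$, let
\[
\Phi_i(x):=\E\log\lambda_i\Big(B+\frac1n\sum_{j\leq n}e^{x_j}g_jg_j^\top\Big),\qquad i\leq n.
\]
The map $\Phi$ is finite, coordinatewise monotone and $1$-Lipschitz in $\ell_\infty$, and its values are non-increasing vectors. Let $x^0_i:=\E\log\lambda_i(B)$ and $x^{t+1}:=\Phi(x^t)$. Since $x^1\geq x^0$, the iterates increase. If they are bounded, their limit $x$ is a fixed point and $\lambda_i=e^{x_i}$ is the required head.

Otherwise, exactly the first $k$ coordinates diverge, for some $1\leq k\leq n$. At step $t$, split the Gram matrix into the contribution of the first $k$ columns and a remainder. The first part has $k$ nonzero eigenvalues. Their product is $e^{x^t_1+\dots+x^t_k}\det W_k$, and each is at least $e^{x^t_k}\lambda_k(W_k)$. The remainder has norm at most $R\norm{W_d}$, with $R$ independent of $t$. By Weyl's inequality,
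\[
0\leq\sum_{i\leq k}\left(x_i^{t+1}-x_i^t\right)\leq\E\log\det W_k+k\,\E\log\left(1+\frac{R\norm{W_d}}{e^{x_k^t}\lambda_k(W_k)}\right).
\]
The last term tends to $0$ by dominated convergence. But $\E\log\det W_k\leq k\,\E\log(\chi_n^2/n)<0$ by the inequalities of Hadamard and Jensen, a contradiction.
\end{proof}

\begin{theorem}[High-Dimensional, Gaussian]\label{thm:high}
Let $\delta>0$, $n\geq n_0(\delta)$ and $d\geq(\gamma_*+\delta)n$. There is a sorted $\Sigma$ such that, for Gaussian data, $\E[\Err(\Sigma)]\leq C\sqrt{\log(n)/n}$.
\end{theorem}
\begin{proof}
Let $\tau:=\gamma_*-1+\min(\delta,1/2)$. Suppose first that $d=n+\lceil\tau n\rceil$, so that $3n\leq d\leq4n$ by Lemma~\ref{lem:recursion}. Take $\Sigma$ from Lemma~\ref{lem:unbiased}, and let $k:=\lfloor n/2\rfloor$ and $Y_i:=\log(\hat\lambda_i/\lambda_i)$. Thus $\E[Y_i]=0$.

We use two facts about an $m\times N$ standard Gaussian matrix with $N\geq2m\geq4$. Its singular values are within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep{DS01}. For $t\leq1$, the smallest is below $t\sqrt N/(2e)$ with probability at most $t^{N/2}$ \citep[Proposition A.3]{HMT11}. Consequently the set
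\[
\mathcal G:=\left\{Z:\ \norm{W_d}\leq16,\ \lambda_k(W_k)\geq\tfrac1{25},\ \lambda_n(B)\geq\tfrac1{25}\right\}
\]
has probability at least $1-Ce^{-cn}$, and the logarithms of these three quantities have second moments at most $C$.

\emph{Crude bounds.} Lemma~\ref{lem:unbiased} now gives $\lambda_n\geq c$, and Lemma~\ref{lem:apriori} gives $\lambda_{k+1}\leq C$. Using \eqref{eq:ostrowski}, and $K\succeq B$ for the lower bound when $i>k$,
\[
c\min\left(\lambda_k(W_k),\lambda_n(B)\right)\leq\hat\lambda_i/\lambda_i\leq C\norm{W_d}\qquad\text{for all }i\leq n.
\]
So $\abs{Y_i}\leq C$ on $\mathcal G$, $\E[Y_i^2]\leq C$ and $\E[\Err(\Sigma)^2]\leq C$.

\emph{A Lipschitz estimate.} Let $Z=(U,V)$ and $Z'=(U',V')$ belong to $\mathcal G$, where $U,U'$ consist of the first $k$ columns. Let $\eta:=\norm{Z-Z'}/\sqrt n$. The matrix $A:=I_n+(U'-U)(U^\top U)^{-1}U^\top$ satisfies $AU=U'$ and $\norm{A-I_n}\leq5\eta$. Therefore
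\[
Z'\Sigma^{1/2}=AZ\Sigma^{1/2}+(0,\,V'-AV)\Sigma^{1/2}.
\]
We have $\norm{V'-AV}\leq21\eta\sqrt n$ and $\max_{j>k}\lambda_j\leq C$, so the last term has norm at most $C\eta\sqrt n$. Comparing singular values and using $\hat\lambda_i(Z)\geq1/25$,
\[
\hat\lambda_i(Z')^{1/2}\leq(1+5\eta)\hat\lambda_i(Z)^{1/2}+C\eta\leq(1+C\eta)\hat\lambda_i(Z)^{1/2}.
\]
By symmetry, $Y_i$ is $C/\sqrt n$-Lipschitz on $\mathcal G$ in the spectral norm, and hence in the Frobenius norm.

\emph{Concentration.} Extend $Y_i$ from $\mathcal G$ to a function $f_i$ on $\R^{n\times d}$ with the same Lipschitz constant and $\abs{f_i}\leq C$. By Cauchy--Schwarz, $\abs{\E f_i}=\abs{\E[(f_i-Y_i)\mathbf 1_{\mathcal G^c}]}\leq Ce^{-cn}$. Gaussian concentration and a union bound give $\E\max_i\abs{f_i}\leq C\sqrt{\log(n)/n}$. On $\mathcal G$ we have $\Err(\Sigma)\leq C\max_i\abs{f_i}$, and the complement contributes at most $Ce^{-cn}$ to the expectation. This proves the error bound.

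\emph{The matrix is sorted.} Assumption~\ref{ass:seq} holds with $\sigma=\tau\delta_1$, and $\Err(\Sigma)\to0$. By Proposition~\ref{prop:char} and Lemma~\ref{lem:recursion}, $\lambda_n\to L(\tau\delta_1)>1$. So the head lies above the tail for large $n$.

For larger $d$, append equal eigenvalues with sum $1/n$. This adds to $K$ a positive semidefinite matrix of expected trace $1/n$. Since $\lambda_n\geq1$, it changes $\Err(\Sigma)$ by at most $1/n$ in $L^1$.
\end{proof}

By \eqref{eq:ostrowski}, $\epsilon_*(n,n)\leq C$. Appending eigenvalues that tend to $0$ gives $\epsilon_*(n,d)\leq C$ for all $d\geq n$, which covers $n<n_0(\delta)$. Together with Proposition~\ref{prop:lower}, this proves the second line of \eqref{eq:main}.

\subsubsection{General Entries and the Inverse-Square Law}

Although these matrices were defined through Gaussian expectations, their error vanishes for every entry law. Their shape is also forced.

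\begin{theorem}[High-Dimensional, Four Moments]\label{thm:general}
Under Assumption~\ref{ass:model}, the following hold.
\begin{enumerate}
\item For fixed $\delta>0$, the matrices constructed in Theorem~\ref{thm:high} satisfy $\Err(\Sigma)\to0$.
\item Consider any sorted sequence satisfying Assumption~\ref{ass:seq} with $\lambda_n=1$ and $\Err(\Sigma)\to0$. Then $\lambda_{\lceil un\rceil}\to Q(u)$ for all $u\in(0,1]$, where $Q$ is continuous, depends only on $\sigma$, and satisfies
\[
Q(u)\sim\frac{8b}{\pi^2u^2}\qquad\text{as }u\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Before the small eigenvalues are appended, the matrices satisfy \eqref{eq:cond} with $L(\sigma)>1$, by Proposition~\ref{prop:char} for Gaussian entries. The converse part then applies to any entry law, and the appended eigenvalues are handled as before.

For the second claim, Proposition~\ref{prop:char} gives $L(\sigma)=1$. With Lemma~\ref{lem:apriori}, it also gives $b>0$ and $\nu_n\to\nu$, where $\nu$ is the probability measure with $h_\nu=P_\sigma$. By Lemmas~\ref{lem:edge} and~\ref{lem:fixed} in the appendix, $\nu$ has support $[1,\infty)$ and $\nu((x,\infty))\sim\frac2\pi\sqrt{2b/x}$. Take $Q$ to be its decreasing quantile function.
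\end{proof}

Informally, for small fixed $i/n$, a spectrum that survives sampling must have $\lambda_i\approx\frac{8n}{\pi^2i^2}\sum_{j>n}\lambda_j$.

\subsection{Square and Moderately Wide Matrices $(n\leq d<\gamma_*n)$}

In the remaining regime, even a tail whose eigenvalues all equal $\lambda_n$ is too light.

\begin{theorem}[Below the Threshold]\label{thm:square}
Under Assumption~\ref{ass:model}, let $\delta>0$. No sorted sequence with $n\leq d\leq(\gamma_*-\delta)n$ satisfies $\Err(\Sigma)\to0$.
\end{theorem}
\begin{proof}
Given such a sequence, rescale to $\lambda_n=1$ and pass to a subsequence satisfying Assumption~\ref{ass:seq}. Proposition~\ref{prop:char} gives $L(\sigma)=1$. But $\sigma$ has mass at most $\gamma_*-1-\delta$, so $L(\sigma)<1$ by Lemma~\ref{lem:recursion}.
\end{proof}

Hence $\epsilon_*(n,d)$ is bounded away from $0$ in this range for large $n$, and Proposition~\ref{prop:lower} covers the remaining $n$. Since also $\epsilon_*(n,d)\leq C$, the proof of Theorem~\ref{thm:main} is complete. We leave open the order of $\epsilon_*(n,d)$ when $d/n\to\gamma_*$.

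\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:recursion}}\label{ap:recursion}

Write $(s',p')=T(s,p)$.

\emph{Part 1.} Suppose $p\in[0,1)$ and $p^2\geq2b/s$. Then $h_\sigma(s')\leq b/s'\leq p^2(1-p)/2$. So $p'\geq p(1-p/2)\geq0$ and $p'^2\geq p^2(1-p)\geq2b/s'$. This region is therefore invariant, and its points escape.

\emph{Part 2.} If $\sigma$ has mass at most $\tau$, then $h_\sigma\leq h_{\tau\delta_1}$. Monotonicity gives $P_\sigma\leq P_{\tau\delta_1}$ and $L(\sigma)\leq L(\tau\delta_1)$, which proves the first claim. For $\tau>\tau'>0$ we have $P_{\tau\delta_1}-1\geq P_{\tau'\delta_1}-1\geq\frac\tau{\tau'}(P_{\tau'\delta_1}-1)$. Hence $L(\tau\delta_1)\geq\frac\tau{\tau'}L(\tau'\delta_1)$, which proves the second.

\emph{Part 3.} Let $\sigma=2\delta_1$ and $S(p):=(4-3p)/p^2-1$, a decreasing bijection from $(0,1)$ to $(0,\infty)$. If $s=S(p)$ and $D:=4+p+p^2$, then $1+s'=D/p^2$ and $p'=p(D-2p)/D>0$. Thus
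\[
p'^2(1+s')+3p'-4=p^2(D-2)/D>0,
\]
which means $s'>S(p')$. By monotonicity the region $s\geq S(p)$ is invariant, so $P_\sigma(S(p))\leq p$. It follows that $L(2\delta_1)\leq2-\inf_{(0,1)}f$, where
\[
f(p):=\frac{2}{1+S(p)}+(1-p)S(p)=\frac{2p^2}{4-3p}+\frac4{p^2}-\frac7p+2+p.
\]
This function is convex on $(0,1)$, with $f(4/5)=11/10$ and $f'(4/5)=-3/16$. So $f\geq17/16$ and $L(2\delta_1)<1$. By Part 2, $\gamma_*\geq3$.

Now let $\sigma=2.2\,\delta_1$ and start from $(3/2,59/75)$. To three decimals, the second coordinates of the next nine iterates are
\[
0.513,\ 0.370,\ 0.278,\ 0.211,\ 0.158,\ 0.112,\ 0.072,\ 0.035,\ -0.001.
\]
The point does not escape, so $L(\sigma)\geq\frac32\left(\frac{59}{75}+\frac{22}{25}-1\right)=1$ and $\gamma_*\leq3.2$.\qed

\subsection{Proof of Proposition~\ref{prop:char}}\label{ap:char}

We use the two lemmas in Appendix~\ref{ap:aux}.

Suppose $\Err(\Sigma)\to0$. By Lemma~\ref{lem:apriori}, the sequence $\nu_n$ is tight, and the case $u=1$ shows that $b>0$. Let $\nu$ be any subsequential limit. Along that subsequence the Marchenko--Pastur theorem applies with $\mu=\nu+\sigma$, and $\Err(\Sigma)\to0$ forces $\hat\nu=\nu$. By \eqref{eq:mpreal} and Lemma~\ref{lem:fixed}, $h_\nu=P_\sigma$. By Lemma~\ref{lem:edge}, $\hat\lambda_n\to L(\sigma)$, and hence $\lambda_n\to L(\sigma)$. These limits do not depend on the subsequence, so \eqref{eq:cond} holds.

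Conversely, assume \eqref{eq:cond} and $L(\sigma)\geq1$. Then $b>0$, since $b=0$ would give $L(\sigma)=0$. As $\nu_n([s,\infty))\leq2h_{\nu_n}(s)$, Part 1 of Lemma~\ref{lem:recursion} shows that $\nu_n$ is tight. So $\nu_n\to\nu$ with $h_\nu=P_\sigma$. Lemma~\ref{lem:fixed} and uniqueness in \eqref{eq:mpreal} give $\hat\nu=\nu$. By Lemma~\ref{lem:edge}, $\hat\lambda_n\to\min\supp\nu=L(\sigma)$, and then $\supp\nu=[L(\sigma),\infty)$ by Lemma~\ref{lem:fixed}.

The decreasing quantile function $Q$ of $\nu$ is therefore continuous on $(0,1]$, with $Q(1)=L(\sigma)$ and $Q(u)\to\infty$ as $u\to0$. Both $\lambda_{\lceil un\rceil}$ and $\hat\lambda_{\lceil un\rceil}$ converge to $Q(u)$ for every $u\in(0,1]$. By monotonicity the convergence is uniform on $[v,1]$ for each $v>0$. Thus $\max_{vn\leq i\leq n}|\hat\lambda_i/\lambda_i-1|\to0$.

For the remaining indices, let $v<u<1$ and $k=\lceil un\rceil$. By \citet{BY93}, $\norm{W_k-I}\to2\sqrt u+u$ and $\norm{W_d}\to(1+\sqrt\gamma)^2$, where $\gamma=\lim d/n$. So \eqref{eq:ostrowski} gives
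\[
\max_{i\leq vn}\abs{\hat\lambda_i/\lambda_i-1}\leq3\sqrt u+(1+\sqrt\gamma)^2\frac{Q(u)}{Q(v)}+o(1).
\]
Choosing $u$ small, and then $v$ small, completes the proof.\qed

\subsection{Auxiliary Lemmas for Proposition~\ref{prop:char}}\label{ap:aux}

\begin{lemma}\label{lem:edge}
In the setting of \eqref{eq:mp}, let $\ell:=\sup_{s>0}s(h_\mu(s)-1)$. Then $\min\supp\hat\nu=\ell$ and $\hat\lambda_n\to\ell$.
\end{lemma}
\begin{proof}
Let $a:=\min\supp\hat\nu$. Weak convergence gives $\hat\lambda_n\leq a+o(1)$. For real $z<a$ we have $G(z)<0$, and \eqref{eq:mp} extends to $z$ by continuity. With $s=-1/G(z)$ it reads $z=s(h_\mu(s)-1)$. Hence $a\leq\ell$.

It remains to show $\hat\lambda_n\geq\ell-o(1)$. We may assume $\ell>0$, which implies $\mu((0,\infty))>1$. Under this last condition and for bounded $\norm\Sigma$, \citet[Theorem 1.2]{BS99} prove that $\hat\lambda_n\to\ell$. In general, replace each $\lambda_j$ by $\min(\lambda_j,R)$, which can only decrease $\hat\lambda_n$. The corresponding value of $\ell$ increases to the original one as $R\to\infty$, by monotone convergence.
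\end{proof}

\begin{lemma}\label{lem:fixed}
Let $b>0$, and let $\nu$ be a probability measure on $[0,\infty)$. Then $h_\nu=P_\sigma$ if and only if
\begin{align}\label{eq:fp}
h_\nu(s)=h_{\nu+\sigma}\left(\frac{s}{1-h_\nu(s)}\right)\qquad\text{for all }s>0.
\end{align}
In that case $\nu((x,\infty))\sim\frac2\pi\sqrt{2b/x}$ as $x\to\infty$. If also $\supp\nu\subseteq[1,\infty)$, then $\supp\nu$ is a half-line.
\end{lemma}
\begin{proof}
Write $h=h_\nu$. Equation \eqref{eq:fp} says that $T$ maps the graph of $h$ into itself. If it holds, points of the graph escape, so $P_\sigma\leq h$. Suppose that $(s,p)$ escapes for some $p<h(s)$, and compare its orbit $(s_k,p_k)$ with the orbit $(t_k,h(t_k))$ of $(s,h(s))$. By induction, $t_k\geq s_k$ and $h(t_k)-p_k\geq h(s)-p$. So $h(t_k)$ is bounded away from $0$. This forces $t_k\to\infty$, contradicting $h(\infty)=0$. Thus $P_\sigma=h$.

Conversely, suppose $h=P_\sigma$. Then $h(s)<1$, and $h(s)>0$ because $h_\sigma>0$. The point $(s',p')=T(s,p)$ escapes if $p>h(s)$, and then $p'\geq h(s')$. It does not escape if $p<h(s)$, and then $p'\leq h(s')$. Letting $p\to h(s)$ from both sides gives \eqref{eq:fp}.

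\emph{Decay.} This agrees with \citet[Theorem 1.5]{BKS25}, and we include a short derivation. Let $s\to\infty$ and $s'=s/(1-h(s))$. Then $s'-s\sim sh(s)$ and $h(s)-h(s')=h_\sigma(s')\sim b/s$. The function $-h'(t)=\int x(x+t)^{-2}d\nu(x)$ varies on $[s,s']$ by a factor of at most $(s'/s)^2\to1$. Hence $-h(s)h'(s)\sim b/s^2$, and integration gives $h(s)\sim\sqrt{2b/s}$. By Karamata's theorem, $h(s)\sim\frac\pi2As^{-1/2}$ is equivalent to $\nu((x,\infty))\sim Ax^{-1/2}$ \citep[see][Theorem 2.2]{BKS25}.

\emph{Support.} By \eqref{eq:fp} and analytic continuation, the Cauchy transform $G$ of $\nu$ satisfies \eqref{eq:mp} with $\mu=\nu+\sigma$. For $\operatorname{Im}z>0$ and principal logarithms,
\begin{align}\label{eq:log}
\int\log(z-x)\,d\nu(x)=-\log G(z)+\int\log(1-xG(z))\,d\mu(x)+zG(z)-1.
\end{align}
Indeed, the integrals converge by the decay just proved, both sides have derivative $G$ by \eqref{eq:mp}, and their difference vanishes as $z\to i\infty$.

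Suppose $(a,a')$ is a gap of $\supp\nu$ with both endpoints in the support, and let $u:=\nu([a',\infty))\in(0,1)$. Take imaginary parts in \eqref{eq:log} and let $z\to y\in(a,a')$. The left side tends to $\pi u$. On the right, $-\arg G$ and $\arg(1-xG)$ lie in $[0,\pi]$, and $\operatorname{Im}(zG)\to0$. If $G(y)<0$, then $-\arg G\to\pi>\pi u$, which is impossible. As $G$ is strictly decreasing on the gap, it is positive there. With $F:=1/G$, the same limit now gives
\[
\mu\big((F(y),\infty)\big)\leq u\leq\mu\big([F(y),\infty)\big).
\]
Since $a\in\supp\nu$, the first inequality forces $F(y)\geq a$. Since $a'\in\supp\nu$ and $\sigma$ has no mass above $1$, the second forces $F(y)\leq a'$. So $F$ maps $(a,a')$ into $[a,a']$. But $F'(y)=G(y)^{-2}\int(y-x)^{-2}d\nu(x)>1$ by Cauchy--Schwarz, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{ap:lower}

The idea is that either many eigenvalues fluctuate almost independently, or some eigenvalue is pushed up by a cluster below it.

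Since $\hat\lambda_1/\lambda_1\geq\norm{g_1}^2/n$, we always have $\E[\Err(\Sigma)]\geq c/\sqrt n$. So we may assume that $k:=\lfloor\min(n,d)^{1/4}\rfloor$ is large. Below, $o(1)$ refers to $k\to\infty$, uniformly in $n\geq k^4$ and $\Sigma$. Let
\[
\theta:=\sqrt{\log(k)/n},\qquad\Delta:=M\theta,\qquad E:=W_k-I,
\]
where $M$ is a large absolute constant and the constants $C$ do not depend on $M$. For large $k$ we have $k\Delta\leq1$.

\emph{Step 1: separating the spectrum.} Let $\lambda_1':=\lambda_1$ and $\lambda_j':=\min(\lambda_j,e^{-\Delta}\lambda'_{j-1})$ for $2\leq j\leq k$, and let $\Lambda:=\diag(\lambda'_1,\dots,\lambda'_k)$. Call $i$ a \emph{leader} if $\lambda_i'=\lambda_i$. By monotonicity, every leader satisfies
\[
\Err(\Sigma)\geq\xi_i:=\lambda_i(\Lambda^{1/2}W_k\Lambda^{1/2})/\lambda_i'-1.
\]
Write $\lambda'_j=e^{-\Delta y_j}$. Then $y_j\geq y_{j-1}+1$, with equality whenever $j$ is not a leader. For $j\neq i$, let
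\[
a_{ij}:=\frac{\lambda_j'}{\lambda_i'-\lambda_j'}=\frac1{e^{\Delta(y_j-y_i)}-1}.
\]
Since $|\frac1{e^x-1}-\frac1x|\leq1$, we have $\abs{a_{ij}}\leq2/(\Delta\abs{i-j})$. In particular, $\sum_j\abs{a_{ij}}\leq C\log(k)/\Delta$ and $\sum_ja_{ij}^2\leq C/\Delta^2$.

\emph{Step 2: a second-order bound.} We use a weighted perturbation argument of the kind in \citet{JW18} and \citet{RW20}. Fix $i$, let $A:=\diag(a_{ij})_{j\neq i}$ and $J:=\operatorname{sign}(A)$, and let $E'$ be $E$ without row and column $i$.

\citet{KL17} show that for $n$ Gaussian samples with covariance $\Gamma$ and $x\geq1$, the empirical covariance has spectral error at most $C(\sqrt{\norm\Gamma v/n}+v/n)$ with probability at least $1-e^{-x}$, where $v=\operatorname{tr}\Gamma+x\norm\Gamma$. We apply this with $\Gamma=\abs A$ and $x=2\log k$. Also, $E_{ij}=\norm{g_i}\zeta_j/n$ for $j\neq i$, where the $\zeta_j$ are i.i.d.\ standard Gaussians, and we apply Bernstein's inequality to $\sum_j\abs{a_{ij}}\zeta_j^2$ and $\norm{g_i}^2$. By a union bound, with probability $1-o(1)$, for all $i\leq k$,
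\begin{align}\label{eq:event}
\norm{\abs A^{1/2}E'\abs A^{1/2}}\leq\frac CM,\qquad\sum_{j\neq i}\abs{a_{ij}}E_{ij}^2\leq\frac{C\theta}M.
\end{align}

Let $t\in[0,\theta]$. By Sylvester's law of inertia, $\xi_i>t$ if $W_k-(1+t)\lambda_i'\Lambda^{-1}$ has at least $i$ positive eigenvalues. Deleting row and column $i$ from this matrix leaves
\[
-\abs A^{-1/2}(J+R)\abs A^{-1/2},\qquad R:=tJ+t\abs A-\abs A^{1/2}E'\abs A^{1/2}.
\]
On the event \eqref{eq:event}, $\norm R\leq C/M\leq1/2$. So this block is invertible and has exactly $i-1$ positive eigenvalues, one for each $j<i$. Its Schur complement is $E_{ii}-t+w^\top(J+R)^{-1}w$, where $w_j=\abs{a_{ij}}^{1/2}E_{ij}$. Since $\norm{(J+R)^{-1}-J}\leq2\norm R$, we conclude that
\begin{align}\label{eq:second}
E_{ii}+\sum_{j\neq i}a_{ij}E_{ij}^2>t+\frac{C\theta}{M^2}\quad\Longrightarrow\quad\xi_i>t.
\end{align}

\emph{Step 3: at least $\sqrt k$ leaders.} The $E_{ii}$ are independent copies of $\chi^2_n/n-1$. By the Berry--Esseen theorem, $\P(E_{ii}\geq\theta)\geq k^{-1/3}$ for large $k$. So with probability $1-o(1)$, some leader has $E_{ii}\geq\theta$. For large $M$, \eqref{eq:event} and \eqref{eq:second} then give $\xi_i>\theta/2$.

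\emph{Step 4: fewer than $\sqrt k$ leaders.} We use the partial fraction expansion behind the transition measure of \citet{Ker93}:
\[
\prod_{j\leq k}\left(1+\frac1{y_j-z}\right)=1+\sum_{i\leq k}\frac{\rho_i}{y_i-z},\qquad\rho_i=\prod_{j\neq i}\left(1+\frac1{y_j-y_i}\right).
\]
Comparing coefficients at $z=\infty$ gives $\sum_i\rho_i=k$. All factors of $\rho_i$ are non-negative, and the factor $j=i-1$ vanishes if $i$ is not a leader. Hence some leader $i$ has $\rho_i\geq\sqrt k$. For this deterministic index, $1+x\leq e^x$ gives
\[
\sum_{j\neq i}a_{ij}\geq\frac1\Delta\sum_{j\neq i}\frac1{y_j-y_i}-k\geq\frac{\frac12\log k-1}{\Delta}.
\]
The left side is the mean of $\sum_ja_{ij}\zeta_j^2$, whose standard deviation is at most $C/\Delta$. Moreover, $E_{ii}=\norm{g_i}^2/n-1$ has standard deviation $o(\theta)$, and $\log(k)/(n\Delta)=\theta/M$. By Chebyshev's inequality, $E_{ii}+\sum_ja_{ij}E_{ij}^2\geq\theta/(3M)$ with probability $1-o(1)$. For large $M$, \eqref{eq:second} gives $\xi_i>\theta/(4M)$.

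In both cases $\Err(\Sigma)\geq\theta/(4M)$ with probability $1-o(1)$.\qed

\end{document}
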